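# One Added Good Makes Fair Completion Approximable under Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the completion problem of HV, Igarashi and Vaish, some of $m$ indivisible goods are already assigned, and the rest must be allocated so that the overall outcome is fair. Deciding whether some completion is envy-free up to one good (EF1) is NP-complete. We determine how close to EF1 a polynomial-time algorithm can get for $n$ agents with arbitrary additive valuations. Whenever an EF1 completion exists, we find a completion in which any envy disappears once the envious agent adds *one* good to her bundle and removes $O(\sqrt n)$ goods from the other. Its utilitarian welfare is at least that of every EF1 completion. If $n$ is part of the input and P $\neq$ NP, the order $\sqrt n$ is optimal, and without the added good even $m^{1-\varepsilon}$ removals cannot be guaranteed. The algorithm rests on a rounding theorem that achieves the one-good bound of Lenstra, Shmoys and Tardos and the square-root bound of Spencer simultaneously. In contrast, if the output must be Pareto optimal (PO), the problem remains NP-hard with $m^{1-\varepsilon}$ additions and removals, even for values in $\{0,1,2\}$. We also show that EF1+PO and maximin share+PO completion are NP-complete for lexicographic valuations, answering two questions of HV, Igarashi and Vaish.

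## 1 Introduction

Many allocation problems begin with part of the outcome already decided. A will may name the heirs of certain assets, and a curriculum may fix some of a student's courses. HV, Igarashi and Vaish [1] model such commitments as *frozen* goods. They ask for a *completion*, that is, an assignment of the remaining goods that makes the whole allocation fair and efficient.

For envy-based fairness, their findings are largely negative. A completion that is envy-free up to one good (EF1) need not exist, and deciding whether it does is NP-complete even for restricted preferences. This leaves a basic question: if the frozen goods do admit a fair completion, how fair a completion can we find efficiently?

The usual way to relax EF1 is to remove more goods from the envied bundle. For general additive valuations, this relaxation turns out to be of little use. Suppose that an agent narrowly misses one precious good, while another agent holds a large frozen collection of trinkets. Removing a few trinkets does not compensate her, and it is NP-hard to avoid all such misses. We therefore also let her hypothetically *add* a good to her own bundle, as in proportionality up to one good. Our main result is that a single added good suffices to make the number of removals independent of both the values and the number of goods.

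| Valuations | An EF1 completion exists | An EF1+PO completion exists, and the output must be PO |
|---|---|---|
| General additive | $\mathrm{EF}^1_{O(\sqrt n)}$ (Th. 1); the added good and the order $\sqrt n$ are needed (Th. 3) | $\mathrm{EF}^a_r$ is NP-hard for $a+r\le m^{1-\varepsilon}$ (Th. 4) |
| Value ratio at most $\rho$ | $\mathrm{EF}r$ with $r=O(\sqrt n+\rho)$ (Th. 1); both terms are needed (Th. 3) | As above, for every $\rho\ge2$ (Th. 4) |
| Lexicographic | EF2 (Prop. 1); EF1 is NP-hard [1] | $\mathrm{EF}r$ is NP-hard for $1\le r\le m^{1-\varepsilon}$ (Th. 5) |

*Table 1: What can be computed in polynomial time. $\mathrm{EF}^a_r$ allows $a$ added goods and $r$ removed goods, and $\mathrm{EF}r$ is the case $a=0$. The negative entries assume P $\ne$ NP and that $n$ is part of the input.*

**Our Contributions.** Table 1 summarizes our results.

- For *general additive* valuations, our algorithm either reports that no $\mathrm{EF}k$ completion exists or finds a completion that is envy-free up to one added good and $k+O(\sqrt n)$ removed goods. It loses no welfare relative to the best $\mathrm{EF}k$ completion. It also handles forbidden assignments, a direction proposed in [1]. The main tool rounds any fractional allocation so that each agent loses at most one good, while $q$ further bounded linear functions of each bundle grow by only $O(\sqrt q)$.

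- For *ternary* valuations, we show that Pareto optimality rules out any comparable guarantee. This holds for both notions of Pareto optimality discussed in [1].

- For *lexicographic* valuations, we show that EF1+PO and MMS+PO completion are NP-complete, where MMS denotes the maximin share. Both problems were left open in [1]. Without Pareto optimality, one extra removal restores tractability.

**Related Work.** Deligkas et al. [2] study the parameterized complexity of extending a partial allocation to an envy-free one. Bredereck et al. [3] study how to reach fairness by reallocating few goods. Envy-freeness with one added and one removed good is due to Barman and Krishnamurthy [4]. Integer programs that express EF1 through removal variables appear, for example, in [5].

Rounding a fractional assignment with an error of one item per agent is classical [6, 7, 8, 9]. These methods do not control how an agent values the *other* bundles. Discrepancy theory, starting from Spencer's theorem [10], provides such control. It has given $\Theta(\sqrt n)$ bounds for fair division among groups [11] and with externalities [12], where one rounds the uniform fractional allocation. We borrow from Manurangsi and Suksompong [11] the idea of treating an agent's large and small goods separately. In their setting, every bundle receives many large goods, and these absorb the rounding error. A completion has no such reserve.

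The closest rounding result is due to Bansal [13], who combines an error of a constant number of items with concentration bounds. The concentration deteriorates as that constant approaches one. Weighting the rows in the recent solution of the Komlós conjecture [14] likewise combines an $O(\sqrt q)$ error with a constant number of goods for the owner. Our theorem attains exactly one good, which is the least possible. Gölz and Yaghoubizade [15] obtain one good for the first member of each group, with a loss that grows linearly for further members. The barrier function in our proof and its analysis are adapted from Pesenti and Vladu [16].

## 2 Preliminaries

**Problem instance.** An instance consists of a set $N$ of $n\ge2$ agents, a set $M$ of $m$ goods, a valuation $v_i$ for each agent, and disjoint *frozen* bundles $F_1,\dots,F_n\subseteq M$. The other goods are *unallocated*. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant.

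**Valuation function.** Valuations are additive, with nonnegative rational values. The *value ratio* is the least $\rho\ge1$ such that $v_i(g)\le\rho\, v_i(h)$ for all agents $i$ and all goods $g,h$ with $v_i(h)>0$. Valuations are *binary* if all values lie in $\{0,1\}$ and *ternary* if they lie in $\{0,1,2\}$. They are *lexicographic* if each agent ranks the goods strictly and, of any two bundles, prefers the one containing the best good in their symmetric difference.

**Allocation and completion.** An *allocation* is a partition $A=(A_1,\dots,A_n)$ of $M$. We call it a *completion* if $F_i\subseteq A_i$ for all $i$. Its *welfare* is $\sum_i v_i(A_i)$. A *fractional allocation* is a matrix $x\in[0,1]^{N\times M}$ with $\sum_j x_{jg}=1$ for each good $g$. Its row for agent $j$ is $x_j$. We identify allocations with their 0/1 matrices and valuations with vectors. For $w\in\mathbb R^M$, we write $w(S)=\sum_{g\in S}w_g$.

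**Fairness notions.** An allocation is $\mathrm{EF}^a_r$ if each agent $i$ has a set $G_i\subseteq M\setminus A_i$ of at most $a$ goods such that, for every $j\ne i$,
$$v_i(A_i\cup G_i)\ge v_i(A_j\setminus S)\quad\text{for some } S\subseteq A_j \text{ with } |S|\le r.$$
We write $\mathrm{EF}r$ for $\mathrm{EF}^0_r$, so EF0 is envy-freeness. Following [1], the *maximin share* of agent $i$ is $\mu_i=\max_A\min_j v_i(A_j)$, where $A$ ranges over completions. An allocation is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$, and *MMS* if this holds with $\alpha=1$.

**Pareto optimality.** An allocation *dominates* another if no agent is worse off and some agent is better off. As in [1], an allocation is *Pareto optimal* (PO) if no allocation dominates it, even one that moves frozen goods. The weaker property of being *PO among completions* requires only that no completion dominates it.

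## 3 General Additive Valuations

**Envy-Freeness with One Added Good.** We begin with our main result.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given an instance with additive valuations and an integer $k\ge0$, either correctly reports that no $\mathrm{EF}k$ completion exists or returns a completion $A$ such that, for some $r=k+O(\sqrt n)$:*

1. *$A$ is $\mathrm{EF}^1_r$;*
2. *$A$ is $\mathrm{EF}(r+\lceil\rho\rceil)$, where $\rho$ is the value ratio;*
3. *the welfare of $A$ is at least that of every $\mathrm{EF}k$ completion.*

In particular, no $\mathrm{EF}k$ completion dominates $A$. The algorithm solves a linear program and rounds its solution by means of the following theorem.

**Theorem 2.** *Let $x$ be a fractional allocation and let $c\in\mathbb R^{N\times M}$. For each agent $j$, let $v_j$ be an additive valuation and let $T_j$ be a list of $q\ge1$ vectors in $[-1,1]^M$, called tests. If all data are rational, one can compute in deterministic polynomial time an allocation $A$ such that:*

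- *(a) $x_{jg}>0$ whenever $g\in A_j$;*
- *(b) each agent $j$ has a set $G_j\subseteq\{g\notin A_j:x_{jg}>0\}$ with $|G_j|\le1$ and $v_j(A_j\cup G_j)\ge v_j\cdot x_j$;*
- *(c) $w(A_j)\le w\cdot x_j+8000\sqrt q$ for every agent $j$ and every $w\in T_j$;*
- *(d) $c\cdot A\ge c\cdot x$.*

The proof is in Appendix A, and the idea is as follows. We move $x$ in small steps while preserving each agent's value for her own bundle. A shared good has at least two fractional entries, so keeping the goods fully allocated uses at most half of the degrees of freedom. A bundle with $d$ fractional entries can therefore afford $d/2$ equations of its own. We show that about $d/4$ equations suffice to control all of its tests, whatever happens to the other bundles. The walk continues until every bundle has a bounded number of fractional entries. At that point, classical rounding changes each test by only a constant.

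To write the linear program, we express $\mathrm{EF}k$ through truncated valuations. For $\theta\ge0$, let $v_i^\theta(g)=\min\{v_i(g),\theta\}$.

**Lemma 1.** *An allocation is $\mathrm{EF}k$ if and only if its matrix $x$ satisfies*
$$v_i\cdot x_i\ \ge\ v_i^\theta\cdot x_j-k\theta\qquad\text{for all } i\ne j \text{ and all }\theta\in\{v_i(g):g\in M\}.\tag{1}$$

*Proof.* If $|S|\le k$, then $v_i(A_j\setminus S)\ge v_i^\theta(A_j\setminus S)\ge v_i^\theta(A_j)-k\theta$. Hence $\mathrm{EF}k$ implies (1).

For the converse, we may assume $|A_j|>k$. Let $S$ consist of the $k$ goods in $A_j$ that $i$ values most, and let $\theta$ be her value for the next one. Then $v_i^\theta(A_j)-k\theta=v_i(A_j\setminus S)$. ∎

*Proof of Theorem 1.* Maximize welfare over the fractional allocations that satisfy (1) and have $x_{jg}=1$ for all $j$ and all $g\in F_j$. This linear program has polynomial size. If it is infeasible, then by Lemma 1 there is no $\mathrm{EF}k$ completion. Otherwise, let $x$ be an optimal solution. Put $R=\lceil 8000\sqrt{2n}\,\rceil$ and $r=k+2R$.

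Fix a pair $i\ne j$ and list the goods in nonincreasing order of $v_i$. Let $P$ be the shortest prefix with $x_j(P)\ge k+R$, or let $P=M$ if there is none. In both cases, $x_j(P)<k+R+1$. Let $\theta=\min_{g\in P}v_i(g)$. We add two tests to $T_j$:

- the indicator vector of $P$;
- the vector that is $0$ on $P$ and $v_i(g)/\theta$ outside $P$, or the zero vector if $\theta=0$.

Each list has $2(n-1)$ tests, with entries in $[0,1]$. Apply Theorem 2 with $c_{jg}=v_j(g)$. By (a), the output $A$ is a completion. Part 3 follows from (d) and Lemma 1.

For part 1, fix $i\ne j$ and let $S=A_j\cap P$. The first test gives $|S|\le x_j(P)+R<r+1$, so $|S|\le r$. If $P=M$ or $\theta=0$, then $v_i(A_j\setminus S)=0$ and we are done. Otherwise,
$$
\begin{aligned}
v_i(A_j\setminus S)&\le\sum_{g\notin P}v_i(g)x_{jg}+R\theta\\
&\le\sum_{g\notin P}v_i(g)x_{jg}+\theta\, x_j(P)-k\theta\\
&=v_i^\theta\cdot x_j-k\theta\ \le\ v_i\cdot x_i\ \le\ v_i(A_i\cup G_i).
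\end{aligned}
$$
The four inequalities use, in order, the second test, the bound $x_j(P)\ge k+R$, constraint (1), and property (b).

For part 2, remove from $A_j\setminus S$ a further $\lceil\rho\rceil$ goods that $i$ values positively. Together they are worth at least $v_i(G_i)$ to her, so she no longer needs the added good. If there are fewer such goods, remove all of them, leaving a bundle of value zero. ∎

The same argument accommodates forbidden assignments. It also gives a guarantee when the frozen goods admit no fair completion.

**Corollary 1.** *For additive valuations:*

1. *Theorem 1 remains true if some agent–good pairs are forbidden and only completions that avoid them are considered.*
2. *For any frozen allocation, one can compute in polynomial time an $\mathrm{EF}^1_{O(\sqrt n)}$ allocation that reassigns no more frozen goods than any EF1 allocation does.*

*Proof.* For the first claim, add the constraint $x_{jg}=0$ for each forbidden pair. By (a), the output avoids these pairs.

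For the second claim, take $k=1$, drop the constraints on frozen goods, and use the objective $\sum_j x_j(F_j)$ in both the program and the rounding. The program is feasible because the uniform fractional allocation satisfies (1). Now apply (d). ∎

**Both Relaxations Are Necessary.** Our next result shows that Theorem 1 cannot be substantially improved, even when an exactly envy-free completion exists.

**Theorem 3.** *When $n$ is part of the input, it is NP-hard to distinguish instances that have an envy-free completion from:*

1. *instances with no $\mathrm{EF}(s-1)$ completion, where $s\ge1$ is any fixed or polynomially bounded integer and all values lie in $\{0,1,s,2s\}$. In particular, one may take $s-1\ge m^{1-\varepsilon}$.*
2. *instances with no $\mathrm{EF}^a_r$ completion for any $a+r\le\kappa\sqrt n$, where $\kappa>0$ is an absolute constant and valuations are binary.*

Part 1 shows that the added good is needed. Its instances have value ratio at most $2s$, so it also shows that the linear dependence on $\rho$ is needed. Its proof adapts a reduction from [6, 8]. Part 2 uses the hardness of discrepancy minimization, which was applied to fair division among groups in [11].

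*Proof.* **Part 1.** We reduce from 3-Dimensional Matching [17]. The input is a set of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|$ and each $e\in X$ lies in $t_e\ge1$ triples. Create one agent per triple and one *benchmark* agent. The goods are as follows, and all unspecified values are zero.

- The benchmark agent holds $2s$ frozen goods, each worth $1$ to everyone.
- Each element of $Y\cup Z$ is an unallocated good, worth $s$ to the triples containing it.
- Each $e\in X$ has $t_e-1$ unallocated copies, each worth $2s$ to the triples containing $e$.

Given a perfect matching, give each matched triple its two elements of $Y\cup Z$. Give each other triple a copy of its element of $X$. Every agent values her own bundle at $2s$ and every other bundle at no more than $2s$, so this completion is envy-free.

Conversely, in an $\mathrm{EF}(s-1)$ completion, comparison with the benchmark agent shows that every triple has value at least $s+1$. It thus holds either a copy of its element of $X$ or both of its other elements. For each $e\in X$, some triple containing $e$ receives no copy of $e$. Choosing one such triple for each $e$ gives a perfect matching.

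Only the $2s$ frozen goods depend on $s$ in number. Hence a polynomially large $s$ satisfies $s-1\ge m^{1-\varepsilon}$.

**Part 2.** Charikar, Newman and Nikolov [18] proved the following for some constant $\lambda>0$. Given $O(p)$ subsets of a $p$-element set $V$, it is NP-hard to distinguish between two cases:

- some red–blue coloring of $V$ splits every subset evenly;
- under every coloring, the two color counts differ by at least $\lambda\sqrt p$ in some subset.

The unallocated goods are the elements of $V$ and $p$ padding goods. A benchmark agent holds $p$ frozen goods and values only these. Two *receivers* value these frozen goods and all $2p$ unallocated goods. For each subset $S$, an *observer* holds $\lfloor|S|/2\rfloor$ frozen goods and values exactly these and the elements of $S$. All positive values are $1$, and $n=O(p)$.

Given an even coloring, give one color class to each receiver and pad both bundles to size $p$. This completion is envy-free.

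Conversely, let $A$ be an $\mathrm{EF}^a_r$ completion and put $K=a+r$. Then $v_i(A_j)\le v_i(A_i)+K$ for all $i,j$. Each receiver holds at least $p-K$ goods, so at most $2K$ unallocated goods go to other agents. The observer of $S$ thus has value at most $|S|/2+2K$, and each receiver holds at most $|S|/2+3K$ elements of $S$.

Color the elements held by the first receiver red, and all others blue. Each color appears at most $|S|/2+5K$ times in $S$, so the counts differ by at most $10K$. In the second case above, this forces $K\ge\lambda\sqrt p/10=\Omega(\sqrt n)$. ∎

## 4 Ternary Additive Valuations

Theorem 1 compares its output only with fair completions. One may hope to obtain Pareto optimality as well, at least when a fair and PO completion exists. For binary valuations, PO amounts to giving each valued good to someone who values it, so Corollary 1 can enforce it. We now show that a third value destroys any such guarantee.

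**Theorem 4.** *For ternary valuations, with $n$ part of the input, it is NP-hard to distinguish between the following cases:*

- *some completion is envy-free and PO;*
- *no completion that is PO among completions is $\mathrm{EF}^a_r$ for any $a+r\le m^{1-\varepsilon}$.*

Intuitively, approximate fairness forces certain agents to hold at least one copy of certain goods. Pareto optimality then excludes some combinations of these holdings, because single copies suffice for a profitable trade.

*Proof.* We reduce from Monotone 3-SAT [17], in which every clause is *positive* (it has no negated literals) or *negative* (it has only negated literals). We may assume that both kinds occur. Let $K$ be a positive integer, to be fixed at the end.

*Construction.* There are three kinds of unallocated goods.

- For each negative clause $D$ and each variable $y$ in $D$, there are $K$ copies of a good $g_{D,y}$. Let $G$ be the total number of these $g$-goods.
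- For each positive clause $C$, there are $3G$ copies of a good $h_C$. Let $H$ be the total number of these $h$-goods.
- There are $L=3H$ copies of a good $f$.

There is one agent for each variable and one *clause agent* for each negative clause. There are also a *broker*, a *benchmark* agent, and $4L/K$ *observers*. The number of observers is an integer that does not depend on $K$. The benchmark agent holds $3L$ frozen goods, and every other agent holds $L$. The following table lists all positive values.

| Good | Worth 2 to | Worth 1 to |
|---|---|---|
| $g_{D,y}$ | $y$ | $D$ |
| $h_C$ | the broker | the variables in $C$ |
| $f$ | | the broker, all clause agents, all observers |
| frozen good of the benchmark agent | | the owner and the broker; a fixed $L+K$ of these goods also to all clause agents |
| frozen good of the broker | the owner | all variable agents |
| frozen good of a clause agent | | the owner and all observers |
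| any other frozen good | | the owner |

*A satisfying assignment gives an envy-free and PO completion.* Give all copies of $f$ to the broker. Give all copies of $h_C$ to one true variable in $C$. For each negative clause $D$, choose one false variable $y$ in $D$ and give all copies of $g_{D,y}$ to $D$. Give every remaining $g$-good to its variable.

The broker has value $3L$ and each clause agent has value $L+K$. Each observer has value $L$ and each variable agent has value at least $L$. Since $2K\le2H\le L$, the table shows that none of these agents values another bundle above the stated amount. The benchmark agent values only her own goods. The completion is therefore envy-free.

Now give weight $2$ to true variables, weight $1/2$ to false variables, and weight $1$ to all other agents. Every good is held by an agent whose weighted value for it is largest. The completion thus maximizes a positively weighted sum of utilities over all allocations, so it is PO.

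*An approximately fair and efficient completion gives a satisfying assignment.* Let $A$ be PO among completions and $\mathrm{EF}^a_r$ with $a+r\le K/8$. Since no good is worth more than $2$,
$$v_i(A_j)\le v_i(A_i)+K/4\qquad\text{for all } i,j.\tag{2}$$
Declare a variable true if its agent holds an $h$-good. We make three observations.

First, the broker holds a copy of $f$. By (2), applied to the benchmark agent's bundle, her value is at least $3L-K/4$. Her frozen goods and all $h$-goods together are worth only $2L+2H=3L-H$.

Second, each clause agent $D$ holds some good $g_{D,y}$. Some observer holds at most $K/4$ copies of $f$ and so has value at most $L+K/4$. By (2) for this observer, $D$ holds at most $K/2$ copies of $f$. However, comparison with the benchmark agent shows that $D$ receives unallocated goods worth at least $3K/4$ to her.

Third, each positive clause $C$ contains a true variable. Otherwise, the broker would hold all copies of $h_C$, because efficiency requires each copy to go to an agent who values it. A variable in $C$ would then value the broker's bundle at $L+3G$ or more, and her own at $L+2G$ or less. This contradicts (2).

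Finally, let $D$ be a negative clause that holds $g_{D,y}$, and suppose that $y$ is true. Let $D$ pass a copy of $g_{D,y}$ to $y$, let $y$ pass an $h$-good to the broker, and let the broker pass a copy of $f$ to $D$. Then $D$ is indifferent, the other two agents gain, and no frozen good moves. This contradicts efficiency. Hence $y$ is false, and all clauses are satisfied.

The number of goods is $K$ times a quantity that is independent of $K$ and polynomial in the size of the formula. A polynomially large $K$ therefore satisfies $K/8\ge m^{1-\varepsilon}$. ∎

## 5 Lexicographic Valuations

Under lexicographic valuations, adding an agent's favorite good to her bundle eliminates all envy up to one removal, so we consider removals alone. Call a good *superior* for agent $i$ if she prefers it to every good in $A_i$. An allocation is $\mathrm{EF}k$ exactly when no bundle contains more than $k$ goods that are superior for the same agent.

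**Envy-Freeness Up to Two Goods.** EF1 completion is NP-complete for this class [1], but one more removal makes the problem tractable.

**Proposition 1.** *For lexicographic valuations and any $k\ge0$, one can in polynomial time either correctly report that no $\mathrm{EF}k$ completion exists or find an $\mathrm{EF}(k+1)$ completion.*

*Proof.* Let $P_i$ be the shortest prefix of $i$'s ranking that contains $k+1$ goods from a single frozen bundle $F_j$ with $j\ne i$. Call $i$ *needy* if $P_i$ exists and is disjoint from $F_i$. Every $\mathrm{EF}k$ completion gives each needy agent $i$ an unallocated good from $P_i$. Compute a matching of needy agents to such goods, and report failure if there is none.

Call an unallocated good *free* if it is unmatched. While some agent prefers a free good to her current match, or to having no match, rematch her to that good. Each step helps one agent and hurts none, so there are at most $nm$ steps. Give each matched good to its agent, and distribute the free goods arbitrarily.

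Each agent $i$ now holds a good from $P_i$ whenever $P_i$ exists. Hence each $F_j$ contains at most $k$ goods that are superior for $i$. No free good is superior for anyone, and each bundle contains at most one matched good. ∎

**Pareto Optimality.** Under lexicographic valuations, an allocation is PO if and only if it results from a *picking sequence* [19]. This is a list of agents, possibly with repetitions, each of whom takes her favorite remaining good in turn. We use this characterization to settle both open problems with one reduction.

**Theorem 5.** *For lexicographic valuations, with $n$ part of the input, it is NP-complete to decide whether an EF1+PO completion exists, and likewise whether an MMS+PO completion exists. Moreover, it is NP-hard to distinguish between the following cases:*

- *some completion is EF1, MMS and PO;*
- *no PO completion is $\mathrm{EF}r$ for any $r\le m^{1-\varepsilon}$, or $\alpha$-MMS for any $\alpha>0$.*

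*Proof.* Both problems are in NP, since a picking sequence certifies PO and maximin shares can be computed in polynomial time for this class [1].

For hardness, consider agents $1,\dots,p$ with strict rankings over a set $O$ of $p$ objects, and an object $o^*$. In *serial dictatorship*, the agents are placed in some order and each takes her favorite remaining object. Saban and Sethuraman [20] proved that it is NP-complete to decide whether some order gives $o^*$ to agent $1$.

Let $B$ be the set of objects that agent $1$ prefers to $o^*$. Our unallocated goods are the objects in $O$. Agents $1,\dots,p$ have no frozen goods. A new agent $b$ holds a frozen good $z$ and a set $Z$ of $K\ge1$ further frozen goods. Choose $K$ polynomially large so that $K\ge m^{1-\varepsilon}$, where $m=p+K+1$. The rankings are
$$
\begin{aligned}
b&:\quad B\succ z\succ O\setminus B\succ Z,\\
1&:\quad z\succ o^*\succ Z\succ O\setminus\{o^*\},\\
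i\in\{2,\dots,p\}&:\quad O\text{ in the original order}\succ z\succ Z,
\end{aligned}
$$
with unspecified orders chosen arbitrarily.

Call a completion *spread* if each of the agents $1,\dots,p$ receives exactly one object. Any other completion has an empty bundle. Hence
$$\mu_i=\min\Bigl\{v_i(F_b),\ \min_{o\in O}v_i(o)\Bigr\}>0$$
for every agent $i$, and every spread completion is MMS. A completion that is not spread is not $\alpha$-MMS for any $\alpha>0$. It is not $\mathrm{EF}K$ either, because $b$ holds at least $K+1$ goods.

Suppose that some order gives $o^*$ to agent $1$. Insert one turn of $b$ immediately before agent $1$, and $K$ turns of $b$ at the end. At her first turn, $b$ takes $z$, since all of $B$ is gone. Agent $1$ then takes $o^*$, and the other agents pick as before. The result is a spread PO completion. It is EF1 because all bundles other than $b$'s are singletons, and only $z$ can be superior for anyone within $b$'s bundle.

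Conversely, take a picking sequence for a spread PO completion. Agent $b$ receives no object, so she takes a good from $Z$ only after all objects are gone. Thus $Z$ is still available at the single turn of agent $1$. Since agent $1$ takes an object, that object is $o^*$, and $z$ is already gone. Agent $b$ took $z$ only after all of $B$ was gone. Hence $o^*$ is agent $1$'s favorite remaining object under her original ranking. Deleting the turns of $b$ gives an order in which serial dictatorship assigns $o^*$ to agent $1$. ∎

Lexicographic valuations can be represented by powers of two. Theorem 5 therefore also shows that MMS+PO completion is NP-hard for additive valuations, another case left open in [1].

## 6 Conclusion

For additive valuations, one added good and $\Theta(\sqrt n)$ removed goods describe how closely an EF1 completion can be approximated in polynomial time, unless P = NP. This guarantee costs no welfare relative to EF1 completions, but it cannot be combined with Pareto optimality.

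We have not optimized the large constant in Theorem 2. It would be interesting to know whether, with a single added good, $\sqrt n$ can be replaced by $\sqrt t$ when each good is valued by at most $t$ agents. Chores and non-additive valuations are further natural directions.

## Appendix A: Omitted Material from Section 3

We prove Theorem 2. The errors of the tests on one bundle are tracked by a barrier, which is a reformulation of the regularized maximum in [16]. For $z\in\mathbb R^q$, let $\beta(z)$ be the unique $u>\max_\ell z_\ell$ with
$$\sum_{\ell=1}^q(u-z_\ell)^{-2}=1.$$
Then $\beta(0)=\sqrt q$. A number $u>\max_\ell z_\ell$ satisfies $u\ge\beta(z)$ exactly when the displayed sum is at most $1$. The function $\beta$ is monotone, and adding $t$ to all coordinates adds $t$ to its value. Hence $|\beta(z)-\beta(z')|\le\|z-z'\|_\infty$.

The next lemma gives a large subspace in which *every* small move raises the barrier only slightly. This is what allows us to control all bundles at once.

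**Lemma 2.** *Let $d\ge16$, and let $W\in[-1,1]^{q\times d}$, $z\in\mathbb R^q$ and $u\ge\beta(z)$ be rational. One can compute in polynomial time at most $d/4+1$ homogeneous linear equations such that every solution $\delta\in\mathbb R^d$ with $\|\delta\|_1\le1/40$ satisfies $\beta(z+W\delta)\le u+\gamma$, where*
$$\gamma=\begin{cases}0&\text{if } d\ge8q,\\ 400\,\|\delta\|_2^2/\sqrt d&\text{if } d<8q.\end{cases}$$

*Proof.* If $d\ge8q$, use the $q$ equations $W\delta=0$. Otherwise, let $w_1,\dots,w_q$ be the rows of $W$ and put
$$s_\ell=u-z_\ell,\qquad \sigma=\sum_\ell s_\ell^{-3},\qquad Q=\sum_\ell s_\ell^{-3}\,w_\ell w_\ell^{\top}.$$
We have $\sum_\ell s_\ell^{-2}\le1$, and so $s_\ell\ge1$ for all $\ell$. We impose three conditions.

1. $\sum_\ell s_\ell^{-3}\,w_\ell\cdot\delta=0$.
2. $w_\ell\cdot\delta=0$ whenever $s_\ell^2<d/8$. There are at most $d/8$ such indices.
3. $\delta$ lies in a subspace of codimension at most $d/8$ on which $\delta^\top Q\delta\le8\sigma\|\delta\|_2^2$.

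To find the subspace in condition 3, note that $Q$ is positive semidefinite with trace at most $d\sigma$. Thus $Q-8\sigma I$ has at most $d/8$ positive eigenvalues. Diagonalize this quadratic form over the rationals by symmetric Gaussian elimination. By Sylvester's law of inertia, at most $d/8$ diagonal entries are positive. Require the corresponding coordinates in the new basis to vanish.

Now let $\delta$ satisfy these conditions and $\|\delta\|_1\le1/40$. Then $\gamma\le1/16$, and $h_\ell:=\gamma-w_\ell\cdot\delta\ge-1/40$. In particular, $s_\ell+h_\ell>0$. For $t\ge-1/2$, we have $(1+t)^{-2}\le1-2t+8t^2$. Therefore,
$$
\begin{aligned}
\sum_\ell(s_\ell+h_\ell)^{-2}-\sum_\ell s_\ell^{-2}
&\le-2\sum_\ell h_\ell s_\ell^{-3}+8\sum_\ell h_\ell^2s_\ell^{-4}\\
&\le-2\gamma\sigma+16\gamma^2\sigma+16\sum_\ell s_\ell^{-4}(w_\ell\cdot\delta)^2\\
&\le-\gamma\sigma+16\sqrt{8/d}\;\delta^\top Q\delta\\
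&\le\sigma\bigl(-\gamma+128\sqrt8\,\|\delta\|_2^2/\sqrt d\,\bigr)\ \le\ 0.
\end{aligned}
$$
The second line uses condition 1, $s_\ell\ge1$, and $h_\ell^2\le2\gamma^2+2(w_\ell\cdot\delta)^2$. The third uses condition 2 and $\gamma\le1/16$. The last uses condition 3 and $128\sqrt8<400$.

Since $s_\ell+h_\ell=u+\gamma-(z+W\delta)_\ell$, it follows that $u+\gamma\ge\beta(z+W\delta)$. ∎

*Proof of Theorem 2.* We maintain a fractional allocation $y$, initially equal to $x$. A pair $(j,g)$ is *live* if $0<y_{jg}<1$, and we then call $g$ a live good of $j$. Let $d_j$ be the number of her live goods. Agent $j$ is *active* if $d_j\ge2$ and *heavy* if $d_j\ge16$. Her error vector is
$$z^j=\bigl(w\cdot(y_j-x_j)\bigr)_{w\in T_j}.$$
Put $J=4000nm^2$ and $\tau=1/(2mJ)$.

**The walk.** While some agent is heavy, perform the following iteration. The words live, active and heavy refer to the start of the iteration.

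*Move.* For each heavy agent $j$, use binary search to find the least multiple $u_j$ of $\tau$ with $u_j\ge\beta(z^j)$. Find a nonzero $\delta\in\mathbb Q^{N\times M}$, supported on live pairs, such that:

- $\sum_j\delta_{jg}=0$ for each good $g$ that occurs in a live pair;
- $v_j\cdot\delta_j=0$ for each active agent $j$;
- for each heavy agent $j$, we have $y_j\cdot\delta_j=0$, and $\delta_j$ satisfies the equations of Lemma 2 for $z^j$, $u_j$ and her tests restricted to her live goods.

Choose the sign of $\delta$ so that $c\cdot\delta\ge0$. Scale $\delta$ by the largest positive factor for which $y+\delta\in[0,1]^{N\times M}$ and $\|\delta_j\|_1\le1/40$ for all heavy $j$.

*Reset.* Consider the polytope of fractional allocations $y'$ such that $v_j\cdot y'_j=v_j\cdot x_j$ for all active $j$ and, entrywise,
$$\tau\lfloor(y+\delta)/\tau\rfloor\ \le\ y'\ \le\ \tau\lceil(y+\delta)/\tau\rceil.$$
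Replace $y$ by a vertex of this polytope that maximizes $c\cdot y'$. The only purpose of this step is to keep the numbers short.

**The walk is well defined.** Let $E=\sum_jd_j$ be the number of unknowns in a move. A good that occurs in one live pair occurs in at least two, so the goods contribute at most $E/2$ equations. An active agent who is not heavy contributes $1\le d_j/2$ equations. A heavy agent contributes at most $d_j/4+3<d_j/2$. Since some agent is heavy, there are fewer than $E$ equations in total, and $\delta$ exists.

Because $1/\tau$ is an integer, an entry that reaches $0$ or $1$ never changes again. Hence each $d_j$ is nonincreasing. By induction, $v_j\cdot y_j=v_j\cdot x_j$ holds before and after every iteration in which $j$ is active. The reset polytope therefore contains $y+\delta$, and $c\cdot y$ never decreases.

The description of this polytope has polynomial length, with a bound that does not depend on the iteration. The same holds for its vertices, so each iteration takes polynomial time.

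**The walk is short.** If $j$ is heavy, a move increases $\|y_j\|_2^2$ by exactly $\|\delta_j\|_2^2$. A reset changes each entry by at most $\tau$, so it changes $\|y_j\|_2^2$ by at most $2m\tau=1/J$.

Consider a run of at most $J$ consecutive iterations in which $j$ is heavy, starting with $d$ live goods. Only $d$ entries of $y_j$ can change, so $\|y_j\|_2^2$ grows by at most $d$. Summing over the run gives
$$\sum\|\delta_j\|_2^2\le d+1.\tag{3}$$

In each iteration, either some pair stops being live, or some heavy agent $j$ has $\|\delta_j\|_1=1/40$ and hence $\|\delta_j\|_2^2\ge1/(1600m)$. The first event occurs at most $nm$ times. By (3), the second occurs at most $1600m(m+1)$ times per agent within the first $J$ iterations. Since $nm+1600nm(m+1)<J$, the walk stops after fewer than $J$ iterations.

**The errors stay small.** Consider an iteration in which $j$ is heavy. We have $u_j\le\beta(z^j)+\tau$, and the reset changes each coordinate of $z^j$ by at most $m\tau$. By Lemma 2, $\beta(z^j)$ grows by at most $\gamma+(m+1)\tau$. The terms $(m+1)\tau$ sum to at most $1$ over the whole walk.

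To sum the terms $\gamma$, group the iterations by the integer $p$ with $2^p\le d_j<2^{p+1}$. Each group is a consecutive run. By (3), it contributes at most
$$400\cdot2^{p+1}/2^{p/2}=800\cdot2^{p/2}.$$
Only groups with $2^p<8q$ contribute, so the total is at most
$$\frac{800\sqrt{8q}}{1-2^{-1/2}}<7726\sqrt q.$$
At the first moment when $j$ is not heavy, every coordinate of $z^j$ is thus at most $7727\sqrt q+1$. From then on, at most $15$ entries of $y_j$ can change. Whatever values in $[0,1]$ they finally take, each error is at most
$$7727\sqrt q+16\le8000\sqrt q.\tag{4}$$

**The final rounding.** When the walk stops, we finish as in [7, 9]. List each agent's live goods in nonincreasing order of her value. Consider the fractional allocations $y'$ that agree with $y$ on all pairs that are not live and satisfy
$$y'_j(P)\ge\lfloor y_j(P)\rfloor\qquad\text{for each agent } j\text{ and each prefix }P\text{ of her list}.$$
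The constraints for goods form one laminar family of sets of live pairs, and the prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular, so this polytope is integral. It contains $y$. Let $A$ be a vertex maximizing $c\cdot A$. Properties (a) and (d) are immediate, and (c) follows from (4).

It remains to prove (b). Suppose first that $j$ is inactive in some iteration. At the start of the first such iteration, $v_j\cdot y_j=v_j\cdot x_j$ and she has at most one live good. She keeps every good that she then holds entirely. Adding the live good, if there is one and she does not receive it, gives her value at least $v_j\cdot x_j$.

Otherwise, $v_j\cdot y_j=v_j\cdot x_j$ when the walk stops. Let $g_1,\dots,g_d$ be her list of live goods, and let $P_t=\{g_1,\dots,g_t\}$. Let $G_j$ consist of the first good on this list that is not in $A_j$, or let $G_j=\emptyset$ if there is none. If $P_t$ does not contain this good, then $P_t\subseteq A_j$. If it does, then $A_j\cup G_j$ contains at least $\lfloor y_j(P_t)\rfloor+1$ goods of $P_t$. In both cases, $|(A_j\cup G_j)\cap P_t|\ge y_j(P_t)$. With $v_j(g_{d+1}):=0$, summation by parts gives
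$$v_j(A_j\cup G_j)-v_j\cdot y_j=\sum_{t=1}^d\bigl(v_j(g_t)-v_j(g_{t+1})\bigr)\bigl(|(A_j\cup G_j)\cap P_t|-y_j(P_t)\bigr)\ge0.$$

In either case, the added good was live for $j$ at some point, so it lies in the support of $x_j$. This proves (b). ∎
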